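\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\mc}{\mathcal}
\newcommand{\bs}{\boldsymbol}
\newcommand{\PP}{\mathbb P}
\begin{document}
\title{The One-Way Uniform Common Randomness Capacity of Finite Arbitrarily Varying Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{plain}

\begin{abstract}
We determine the uniform common randomness capacity of an arbitrarily varying two-component source, with finite alphabets and a finite unconstrained state set, under one-way communication over an arbitrary finite-alphabet channel. The formula is single-letter in the source and involves the channel only through its transmission capacity. It optimizes over \emph{pairs} of state distributions that the sender cannot tell apart. With uniformity measured by normalized entropy, the capacity is the same whether the jammer fixes the states in advance or chooses each one after seeing all past source outputs. We also find the capacity when a jammer that observes no outputs controls both the source and a finite arbitrarily varying channel. It is zero if the channel is symmetrizable and the source satisfies a symmetrizability condition introduced here. Otherwise it is given by the same formula, evaluated at the random code capacity.
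\end{abstract}

\section{Introduction}
Common randomness (CR) is a random variable known to two terminals. It enlarges identification codes \cite{AD,AC}, and it allows randomized coding against a jammer \cite{BBT,A78}. One way to obtain it is from correlated observations of the environment. A jammer may also be able to disturb these observations, so one would like to know how much CR survives such an attack.

For independent and identically distributed (i.i.d.) observations, Ahlswede and Csisz\'ar \cite{AC} found the CR capacity under one-way communication over a noiseless or memoryless channel. Ezzine, Wiese, Deppe and Boche \cite{E22,E25} extended their formula, for uniform common randomness (UCR), to the arbitrary channels of Verd\'u and Han \cite{VH}. In \cite{E22} they asked about more general sources. They later treated compound sources, whose unknown state stays fixed over the block \cite{Ecomp}. The survey \cite{survey} lists non-stationary and time-varying sources as an open direction.

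In an arbitrarily varying source the state can change with every symbol. Robust CR generation from such sources was introduced in \cite{AC} and treated there for large communication rates. To our knowledge, no formula has been available for general rates, even over a noiseless channel.

We give such a formula for finite alphabets, finitely many unconstrained states and an arbitrary channel. The jammer has two aims: to lower the entropy of the sender's variable, and to keep the receiver from recovering it. Different state distributions may serve these aims best. If they induce the same distribution at the sender, one encoder has to withstand both. We show that these pairs, together with the sender's smallest entropy, determine the capacity. Using only the worst single distribution can overestimate it by an arbitrarily large factor.

Our scheme also works against a jammer that sees all past source outputs, provided that uniformity is measured by normalized entropy as in \cite{E22}. A single deterministic protocol therefore serves every source whose conditional distributions given the past lie in a given polytope, whatever its memory. These are the distributed Santha--Vazirani sources \cite{SV,BEG}, for which Beigi, Etesami and Gohari studied extraction without communication.

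Our second result lets a jammer that observes no outputs control the channel as well. Ahlswede and Cai \cite{ACai} showed that any dependent i.i.d.\ source lifts an arbitrarily varying channel (AVC) to its random code capacity. When the source is jammed too, dependence under every state distribution is no longer enough. We find the exact condition, which is a linear feasibility problem.

Several of our tools are known. The single-letterization is the one used for rate-limited secret keys in \cite{CN00}. Separate worst cases for reliability and for leakage appear in bounds for arbitrarily varying wiretap channels \cite{GCP}. The use of later source blocks as seeds comes from block-source extraction \cite{NZ}, and deterministic condensers for related single-terminal sources are given in \cite{DMOZ}.

\textit{Outline:} Section \ref{sec:model} contains the model and the results. Sections \ref{sec:conv} and \ref{sec:dir} prove the converse and the direct part for an arbitrary channel. Section \ref{sec:avc} deals with the jammed channel, and Section \ref{sec:end} concludes.

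\textit{Notation:} All alphabets are finite, and logarithms are binary. We write $\mc P(\mc A)$ for the set of distributions on $\mc A$, $\|\cdot\|$ for the $\ell_1$ norm and $h$ for the binary entropy function. Distances between distributions are in this norm.

\section{System Model and Definitions}\label{sec:model}
\subsection{System Model}
An arbitrarily varying source is a family $\bs P=\{P_s:s\in\mc S\}$ of distributions on $\mc X\times\mc Y$, with $\mc S$ finite. We write $P_s(x)$ for the first marginal. Terminal $A$ observes $X^n$ and Terminal $B$ observes $Y^n$. Both know $\bs P$, but neither is told the states.

\begin{definition}
A process $(S_i,X_i,Y_i)_{i=1}^n$ is \emph{admissible} if
\[
\PP[X_i=x,Y_i=y\mid S^i,X^{i-1},Y^{i-1}]=P_{S_i}(x,y)\quad\text{for all } i,x,y.
\]
An \emph{adaptive} jammer may choose any admissible process. An \emph{oblivious} jammer may choose any admissible process in which $S^n$ is a fixed sequence $s^n$.
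\end{definition}

The channel $\bs W=\{W_n:\mc T^n\to\mc Z^n\}_{n\ge1}$ is any sequence of stochastic matrices. Given its input, its output is independent of the source and the states.

\begin{definition}
A protocol of block-length $n$ consists of three deterministic maps $\Phi,\Lambda,\Psi$. Terminal $A$ computes $K=\Phi(X^n)\in\mc K$ and sends $T^n=\Lambda(X^n)$. Terminal $B$ receives $Z^n$ and computes $L=\Psi(Y^n,Z^n)\in\mc K$. The jammer knows the protocol.
\end{definition}

In a second model, $\bs W$ is replaced by an AVC $\mc W=\{W(z|t,\sigma):\sigma\in\Sigma\}$ with $\Sigma$ finite, which acts as $\prod_iW(z_i|t_i,\sigma_i)$. In this model the jammer is oblivious and chooses any pair $(s^n,\sigma^n)$.

\subsection{Achievable Rate and Capacity}
\begin{definition}
A number $H$ is an achievable UCR rate if there is a constant $c$ with the following property. For all $\alpha,\beta,\delta>0$ and all large $n$, some protocol satisfies, for every choice of the jammer,
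\begin{align}
\PP[K\ne L]&\le\alpha,\label{err}\\
|\mc K|&\le2^{cn},\label{card}\\
\log|\mc K|-H(K)&\le n\beta,\label{unif}\\
H(K)&>n(H-\delta).\label{rate}
\end{align}
The supremum of the achievable rates is denoted by $C^{\rm obl}_{UCR}(\bs P,\bs W)$, $C^{\rm ad}_{UCR}(\bs P,\bs W)$ or $C_{UCR}(\bs P,\mc W)$, according to the model.
\end{definition}

Let $C(\bs W)$ be the transmission capacity of $\bs W$ under the maximum error criterion.

\begin{theorem}[\cite{VH}]\label{thm:VH}
$C(\bs W)$ is the supremum of all $R$ for which some sequence of inputs $T^n$, with outputs $Z^n$, satisfies
$\PP\big[W_n(Z^n|T^n)\le2^{nR}P_{Z^n}(Z^n)\big]\to0$.
\end{theorem}

The random code capacity $C_{\rm r}(\mc W)$ is the minimum, over $\rho\in\mc P(\Sigma)$, of the capacity of the memoryless channel $\sum_\sigma\rho(\sigma)W(z|t,\sigma)$. The AVC is \emph{symmetrizable} if, for some stochastic matrix $\Theta$, the expression $\sum_\sigma W(z|t,\sigma)\Theta(\sigma|t')$ is symmetric in $(t,t')$ for every $z$.

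\begin{theorem}[\cite{BBT,A78,CN88}; see {\cite[Ch.~12]{CK}}]\label{thm:AVCfacts}
\leavevmode
\begin{enumerate}
\item[(a)] Let $0<R<C_{\rm r}(\mc W)$. For large $n$ there are $n^2$ codes of block-length $n$, with a common set of at least $2^{nR}$ messages, whose error probability averaged over the codes tends to zero uniformly in the message and in $\sigma^n$.
\item[(b)] If $\mc W$ is not symmetrizable, there are deterministic codes of positive rate whose error probability averaged over the messages tends to zero uniformly in $\sigma^n$.
\end{enumerate}
\end{theorem}

\subsection{Main Results}
Let $q\in\mc P(\mc S)$ and let $V:\mc X\to\mc U$ be a test channel. We write $I_q$ and $H_q$ for information quantities under the distribution $q(s)P_s(x,y)V(u|x)$, and $p_q$ for its $X$-marginal. For $R\ge0$ and $q,q'$ with $p_q=p_{q'}$, put
\begin{equation}\label{G}
G_{q,q'}(R)=\max_{V:\ I_{q'}(U;X|Y)\le R}\big[R+I_{q'}(U;Y)-I_q(U;S)\big].
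\end{equation}
By the support lemma \cite[Lemma 15.4]{CK}, it suffices to take $|\mc U|\le|\mc X|+1$. Hence the maximum exists, and $G_{q,q'}$ is nondecreasing and right-continuous. Define
\[
H_{\min}=\min_sH(X|S=s),\qquad
\Gamma(R)=\min\Big\{H_{\min},\ \inf_{q,q':\,p_q=p_{q'}}G_{q,q'}(R)\Big\}.
\]

\begin{theorem}\label{thm:main}
For every finite arbitrarily varying source $\bs P$ and every finite-alphabet channel $\bs W$,
\[
C^{\rm ad}_{UCR}(\bs P,\bs W)=C^{\rm obl}_{UCR}(\bs P,\bs W)=\Gamma\big(C(\bs W)\big).
\]
Neither capacity changes if \eqref{unif} is dropped. Against the oblivious jammer, the capacity is also unchanged if $P_K$ must be within $\beta$ of the uniform distribution.
\end{theorem}

The last statement cannot extend to adaptive jammers in general, since not even one nearly unbiased bit can be extracted from a binary Santha--Vazirani source \cite{SV}.

\begin{definition}\label{def:sym}
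The source $\bs P$ is \emph{symmetrizable} if there is a distribution $\nu$ on $\mc X\times\mc S$ such that
\[
\sum_s\nu(x',s)P_s(x,y)=\sum_s\nu(x,s)P_s(x',y)\quad\text{for all }x,x',y.
\]
\end{definition}

\begin{theorem}\label{thm:avc}
Let an oblivious jammer control a finite arbitrarily varying source $\bs P$ and a finite AVC $\mc W$. Then
\[
C_{UCR}(\bs P,\mc W)=
\begin{cases}
0,&\text{if $\bs P$ and $\mc W$ are both symmetrizable,}\\
\Gamma\big(C_{\rm r}(\mc W)\big),&\text{otherwise.}
\end{cases}
\]
\end{theorem}

\begin{remark}
Let $|\mc S|=1$. For $R\le H(X|Y)$, the constraint in \eqref{G} can be made tight by letting $U$ also reveal $X$ with a suitable probability. For larger $R$ we have $\Gamma(R)=H(X)$. So $\Gamma(R)=\max\{I(U;X):I(U;X|Y)\le R\}$, the formula of \cite{AC,E22}. Moreover, the source is then symmetrizable exactly when $X$ and $Y$ are independent, in agreement with \cite{ACai}.
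\end{remark}

\begin{remark}
Knowledge of the states at a terminal is covered by replacing $X$ with $(X,S)$ or $Y$ with $(Y,S)$. Local randomness is covered by appending an independent symbol to $X$. This raises $H_{\min}$ and leaves \eqref{G} unchanged.
\end{remark}

\begin{example}[Two distributions are needed]
Let $0<a<1/2$ and $e=h(a)$. In states $0$ and $1$, let $Y=X$ be a bit with mean $a$ and $1-a$, respectively. In state $2$, let $X$ be a uniform bit and let $Y$ be $X$ erased with probability $e$. Then $H_{\min}=e$.

Take $q=(\frac12,\frac12,0)$ and $q'=(0,0,1)$. Under $q$, the channel from $X$ to $S$ is binary symmetric with crossover probability $a$. Its output entropy is a convex function of its input entropy \cite{WZ}, so $H_q(S|U)\le e+(1-e)H(X|U)$. Therefore
\[
I_q(U;S)\ge(1-e)I(U;X)=I_{q'}(U;Y),
\]
and $G_{q,q'}(R)=R$. A constant $U$ gives at least $R$ for every pair. Hence $\Gamma(R)=\min\{e,R\}$, which is the value obtained when Terminal $B$ observes nothing.

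Now take any single $q$, and let $w=q(2)$. Then $H_q(X|Y)=we$ and $H_q(X|S)\ge\max\{w,e\}$. Revealing $X$ with probability $\min\{1,R/(we)\}$ gives $G_{q,q}(R)\ge\min\{e,R/e\}$ for $R>0$. At $R=e^2$, the restriction $q=q'$ would thus predict the capacity $e$, while the true value is $e^2$.
\end{example}

\begin{example}[Dependence is not enough]
Let $\mc X=\mc Y=\mc S=\{1,2,3\}$, and let $P_s$ be uniform on the two pairs $(x,y)$ with $x,y,s$ distinct. Under every $q$, the variables $X$ and $Y$ have the same distribution and are never equal, so they are dependent. Nevertheless, the uniform distribution on $\{(s,s):s\in\mc S\}$ satisfies Definition \ref{def:sym}. The capacity is zero over every symmetrizable AVC.
\end{example}

\section{Converse Proof of Theorem \ref{thm:main}}\label{sec:conv}
Let $H$ be achievable against the oblivious jammer, without requirement \eqref{unif}. Choose a sequence of protocols satisfying \eqref{err}, \eqref{card} and \eqref{rate} with $\alpha_n,\delta_n\to0$. Since $K$ is a function of $X^n$, constant state sequences give $H\le H_{\min}$.

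Fix $q,q'$ with $p_q=p_{q'}$. Because these marginals agree, there is a Markov chain $S-X-Y$ with
\[
P_{SX}(s,x)=q(s)P_s(x),\qquad P_{XY}(x,y)=\sum_sq'(s)P_s(x,y).
\]
Run the protocol on $n$ independent copies of this triple. The triple need not be admissible. However, \eqref{rate} concerns only $(S^n,X^n)$, and \eqref{err} concerns only $(X^n,Y^n,Z^n)$. Averaging the first over $s^n\sim q^n$ and the second over $s^n\sim q'^n$ gives
\begin{equation}\label{both}
H(K|S^n)\ge n(H-\delta_n),\qquad\PP[K\ne L]\le\alpha_n.
\end{equation}

The next claim corresponds to Claim 1 of \cite{E22}. We prove it without assuming uniformity, by a change of measure in the spirit of \cite{TW}.

\begin{claim}\label{cl:channel}
$\liminf_n\frac1nH(K|Y^n)\le C(\bs W)$.
\end{claim}
\begin{proof}
Write $C=C(\bs W)$, fix $\epsilon>0$ and let
\[
\mc B_n=\{P_{K|Y^n}(K|Y^n)<2^{-n(C+2\epsilon)}\}.
\]
Suppose that $\PP[\mc B_n]\ge a>0$ for all large $n$. The event $\mc B_n$ depends only on $(X^n,Y^n)$. So, conditioned on it, $Z^n$ is still the output of $W_n$ with input $T^n$. Let $Q_n$ be its conditional distribution, and let
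\[
\mc E_n=\{W_n(Z^n|T^n)\le2^{n(C+\epsilon)}Q_n(Z^n)\}.
\]
Then
\[
\PP[\mc B_n,\mc E_n,K=L]\le2^{n(C+\epsilon)}\sum_{y^n,z^n}P_{Y^n}(y^n)Q_n(z^n)\,\PP[\mc B_n,K=\Psi(y^n,z^n)\mid Y^n=y^n]\le2^{-n\epsilon}.
\]
Thus $\PP[\mc E_n|\mc B_n]\le(\alpha_n+2^{-n\epsilon})/a\to0$, which contradicts Theorem \ref{thm:VH}. Hence $\liminf_n\PP[\mc B_n]=0$.

Given $Y^n$, the variable $K$ takes at most $2^{n(C+2\epsilon)}$ values outside $\mc B_n$. By \eqref{card},
\[
H(K|Y^n)\le1+n(C+2\epsilon)+cn\,\PP[\mc B_n].
\]
As $\epsilon$ is arbitrary, the claim follows.
\end{proof}

\begin{lemma}\label{lem:single}
With $R_n=\frac1nH(K|Y^n)$, we have $H(K|S^n)\le nG_{q,q'}(R_n)$.
\end{lemma}
\begin{proof}
Let $U_i=(K,Y^{i-1},S_{i+1}^n)$. Then $U_i-X_i-(S_i,Y_i)$ is a Markov chain. The identity in \cite[Lemma 17.12]{CK} and the independence of the copies give
\[
I(K;Y^n)-I(K;S^n)=\sum_{i=1}^n\big[I(U_i;Y_i)-I(U_i;S_i)\big].
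\]
Using independence again,
\[
I(U_i;X_i|Y_i)\le I(K;X_i|Y^n,X_{i+1}^n,S_{i+1}^n)=I(K;X_i|Y^n,X_{i+1}^n).
\]
The equality holds because $S_{i+1}^n$ is independent of $(K,X^i,Y^n)$ given $X_{i+1}^n$. The right-hand sides sum to $I(K;X^n|Y^n)=nR_n$.

Let $J$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Put $U=(U_J,J)$ and $V=P_{U|X_J}$. We have shown that $I_{q'}(U;X|Y)\le R_n$, and
\[
H(K|S^n)=H(K|Y^n)+I(K;Y^n)-I(K;S^n)=n\big[R_n+I_{q'}(U;Y)-I_q(U;S)\big].\qedhere
\]
\end{proof}

By \eqref{both}, Claim \ref{cl:channel} and Lemma \ref{lem:single}, $H\le G_{q,q'}(C(\bs W)+\epsilon)$ for every $\epsilon>0$. Right-continuity removes $\epsilon$. Since the pair $(q,q')$ was arbitrary, $H\le\Gamma(C(\bs W))$. This bound applies to the stronger, adaptive jammer as well.

\section{Direct Proof of Theorem \ref{thm:main}}\label{sec:dir}
Let $R=C(\bs W)$. We may assume $\Gamma(R)>0$, and we fix $0<H<H_1<\Gamma(R)$. All asymptotic estimates below are uniform over admissible processes.

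\subsection{Auxiliary Results}
Put $\ell=\lceil\sqrt n\,\rceil$ and $m=n-3\ell$, and write $\bs S,\bs X,\bs Y$ for $S^m,X^m,Y^m$. The remaining symbols of $X^n$ form three consecutive blocks $\Omega_1,\Omega_2,\Omega_3\in\mc X^\ell$, which we call seeds. There are $N=|\mc X|^\ell=2^{o(n)}$ possible seeds.

Since $H_{\min}>0$, we have $\theta=\max_{s,x}P_s(x)<1$. Let $\mc D$ be a set of $O(n)$ seeds that is determined by the process before the block $\Omega_k$. Conditioning on one symbol at a time gives
\begin{equation}\label{seed}
\PP[\Omega_k\in\mc D]\le O(n)\theta^\ell=o(1).
\end{equation}
This is the only property of their distribution that we use.

For a test channel $V$, define
\[
\imath_V(s,x,u)=\log\frac{V(u|x)}{\sum_{x'}P_s(x')V(u|x')}
\]
if $P_s(x)V(u|x)>0$, and $\imath_V(s,x,u)=-\infty$ otherwise.

\begin{lemma}\label{lem:mart}
\leavevmode
\begin{enumerate}
\item[(a)] For every fixed $\bs u\in\mc U^m$ and real $\tau$, $\PP\big[\sum_{i\le m}\imath_V(S_i,X_i,u_i)\ge\tau\big]\le2^{-\tau}$.
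\item[(b)] If $H_2<H_{\min}$, then $\PP[\bs X\in\mc G]=o(1)$ uniformly over sets with $|\mc G|\le2^{mH_2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given the past and $S_i$, the variable $2^{\imath_V(S_i,X_i,u_i)}$ has mean at most one. So the product of these variables has mean at most one, and Markov's inequality gives (a).

Choose $H_2<H_3<H_{\min}$. By the Azuma--Hoeffding inequality, $-\sum_{i\le m}\log P_{S_i}(X_i)\ge mH_3$ with probability $1-o(1)$. By (a), with $V$ the identity, this event meets each $\{\bs X=\bs x\}$ in probability at most $2^{-mH_3}$. Summing over $\bs x\in\mc G$ gives (b).
\end{proof}

\begin{lemma}\label{lem:hash}
Let $\mc A$ and $\mc B_a$, $a\in\mc A$, be nonempty finite sets. Let $\mc F$ be a nonempty collection of families $F=(F_a)_{a\in\mc A}$ with $F_a\subseteq\mc B_a$ and $|F_a|\le|\mc B_a|/(2N)$. Put $D=\lceil\log|\mc A|\rceil+1$. Given values $g_\omega(a)\in\mc B_a$ for all seeds $\omega$, call $a$ \emph{exceptional} for $F$ if $g_\omega(a)\in F_a$ for at least $D$ seeds. The values can be chosen so that each $F\in\mc F$ has at most $\log|\mc F|$ exceptional elements.
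\end{lemma}
\begin{proof}
Choose all values independently and uniformly. For fixed $F$, each $a$ is exceptional with probability at most $\binom ND(2N)^{-D}\le1/(2|\mc A|)$, independently of the others. So $k$ or more elements are exceptional with probability at most $2^{-k}$. Take $k=\lfloor\log|\mc F|\rfloor+1$ and apply the union bound over $\mc F$.
\end{proof}

We also need a form of the coloring lemma of \cite{AC}.

\begin{lemma}\label{lem:color}
Consider $\lambda$ distributions on a finite set, each giving total mass at most $\eta$ to its atoms heavier than $1/d$. Let $0<\epsilon<1$. If $2k\lambda\exp(-\epsilon^2d/(3k))<1$, then some map into $\{1,\dots,k\}$ sends each of them to within $\epsilon+2\eta$ of the uniform distribution.
\end{lemma}
\begin{proof}
Take a uniformly random map. The mass of the light atoms sent to a given value is a sum of independent variables in $[0,1/d]$, with mean at most $1/k$. By Bernstein's inequality, it deviates from its mean by more than $\epsilon/k$ with probability at most $2\exp(-\epsilon^2d/(3k))$. Apply the union bound. The heavy atoms add at most $2\eta$ to the distance.
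\end{proof}

Let $M$ be a function of $(\bs X,\Omega_1,\Omega_2)$ with values in a set $\mc M$ of size $2^{O(n)}$. We call $M$ \emph{spread} if $\PP[M\in\mc G]=o(1)$ uniformly over sets with $|\mc G|\le2^{mH_1}$. It is enough for the terminals to agree on such a variable and on $\Omega_3$, by the following lemma.

\begin{lemma}\label{lem:unif}
Let $M$ be spread and let $|\mc K|=\lceil2^{nH}\rceil$.
\begin{enumerate}
\item[(a)] Some function $K\in\mc K$ of $(M,\Omega_3)$ has $H(K)\ge\log|\mc K|-o(n)$ for all admissible processes.
\item[(b)] Some function of $M$ is within $o(1)$ of uniform on $\mc K$ for all fixed $s^n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:hash} with $\mc A=\mc M$ and $\mc B_a=\mc K$. Use one constant family $F_a=\mc G$ for each $\mc G\subseteq\mc K$ with $|\mc G|\le|\mc K|/(2N)$. Put $K=g_{\Omega_3}(M)$.

Each $\mc G$ has at most $|\mc K|\le2^{mH_1}$ exceptional elements when $n$ is large, so $M$ is exceptional with probability $o(1)$. Otherwise $K\in\mc G$ requires $\Omega_3$ to lie in a set of $O(n)$ seeds determined by $M$. By \eqref{seed}, $\PP[K\in\mc G]=o(1)$ uniformly in $\mc G$. Taking $\mc G=\{k:P_K(k)\ge2N/|\mc K|\}$ gives
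\[
H(K)\ge(1-o(1))\log\frac{|\mc K|}{2N},
\]
which proves (a). For (b), use Lemma \ref{lem:color} with $\lambda=|\mc S|^n$, $d=2^{mH_1}$, $k=|\mc K|$, $\epsilon=1/n$ and $\eta=o(1)$.
\end{proof}

Either choice of $K$ satisfies \eqref{card}, \eqref{unif} and \eqref{rate} for large $n$, against the corresponding jammer.

\subsection{If $C(\bs W)=0$}
Join $x$ and $y$ by an edge if $P_s(x,y)>0$ for some $s$. Let $\xi(X)$ be the connected component of $X$, as in \cite{GK}. Both terminals can compute it.

Let $q$ have full support. If $I_q(U;X|Y)=0$, then $V(\cdot|x)=P_{U|Y}(\cdot|y)$ on every edge, so $V(\cdot|x)$ depends only on $\xi(x)$. Also $I_q(U;Y)=I_q(U;X)$, so the objective in \eqref{G} equals $I_q(U;X|S)$. Hence $G_{q,q}(0)\le H_q(\xi(X)|S)$. Letting $q$ approach point masses, we obtain
\[
H_1<\Gamma(0)\le\min_sH(\xi(X)|S=s).
\]
Apply the preceding subsection to the source in which both terminals observe $\xi(X)$. Its first $m$ symbols are spread by Lemma \ref{lem:mart}(b). Lemma \ref{lem:unif} then achieves the rate $H$ without communication or error.

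\subsection{If $C(\bs W)>0$}
Terminal $A$ will convey a quantized version of $\bs X$ and a hash of rate $b$. It must choose the test channel and $b$ from the type of $\bs X$ alone. The next lemma shows that this is possible, and explains why pairs of state distributions suffice in the converse.

\begin{lemma}\label{lem:minimax}
There are $\mu>0$ and finitely many pairs $(V_j,b_j)$, with $0\le b_j\le R-5\mu$, such that the following holds. For every $p\in\mc P(\mc X)$ there is $j=j(p)$ for which, with the test channel $V_j$,
\begin{equation}\label{margins}
I_q(U;X|Y)+b_j\le R-5\mu,\qquad I_q(U;X|S)+b_j\ge H_1+2\mu
\end{equation}
for all $q$ with $\|p_q-p\|\le\mu$.
\end{lemma}
\begin{proof}
To a pair $(V,b)$ associate the continuous functions
\[
\varphi(q)=I_q(U;X|S)+b-H_1,\qquad\psi(q)=R-b-I_q(U;X|Y).
\]
Pairs can be mixed: choose one at random, include the choice in $U$, and average the rates $b$. This averages both $\varphi$ and $\psi$.

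Fix $p$ such that the compact convex set $\mc Q=\{q:p_q=p\}$ is nonempty. The function $\varphi$ is affine. On $\mc Q$, the distribution of $(U,X)$ is fixed and the channel from $U$ to $Y$ is affine in $q$. Since $I_q(U;X|Y)=I(U;X)-I_q(U;Y)$, the function $\psi$ is convex on $\mc Q$.

Let $q,q'\in\mc Q$. Take a maximizer $V$ in \eqref{G} and $b=R-I_{q'}(U;X|Y)$. Then $\varphi(q)=G_{q,q'}(R)-H_1>0$ and $\psi(q')=0$. Mix in a small weight of the pair with constant $U$ and $b=0$. As $R>0$, both values become positive. By compactness of $\mc Q^2$, there are finitely many pairs, with functions $\varphi_k,\psi_k$ for $k\le r$, such that every $(q,q')$ has an index $k$ with $\varphi_k(q)>0$ and $\psi_k(q')>0$.

Let $\mc C$ be the set of all $v\in\mathbb R^r$ for which there are $w\in[0,1]$ and $q,q'\in\mc Q$ with
\[
v_k\ge w\varphi_k(q)+(1-w)\psi_k(q')\quad\text{for all }k.
\]
This set is closed, and it is convex because all $\varphi_k$ and $\psi_k$ are convex. It does not contain $0$. So some vector $\pi$ satisfies $\inf_{v\in\mc C}\pi\cdot v>0$. Since $\mc C$ is closed under increasing coordinates, $\pi$ is nonnegative, and we normalize it to a distribution. Taking $w=1$ and $w=0$ shows that the $\pi$-mixture has $\varphi>0$ and $\psi>0$ on all of $\mc Q$.

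By continuity and compactness, there is $\rho_p>0$ such that this mixture has $\varphi(q),\psi(q)\ge\rho_p$ whenever $\|p_q-p\|\le2\rho_p$. In particular $b\le R-\rho_p$. If $\mc Q$ is empty, the same statements hold for any $V$, with $b=0$ and $\rho_p$ small. Cover $\mc P(\mc X)$ by finitely many balls with centers $p$ and radii $\rho_p$, and let $5\mu$ be the smallest radius.
\end{proof}

We take a common output alphabet $\mc U$ for the $V_j$. Let $J=j(p)$, where $p$ is the type of $\bs X$.

\begin{lemma}\label{lem:quant}
Terminal $A$ can compute from $(\bs X,\Omega_1)$ a sequence $\bs U\in\mc U^m$ and a label of $m(R-b_J-\mu)+O(1)$ bits such that, for an event $\mc E$ of probability $1-o(1)$:
\begin{enumerate}
\item[(a)] On $\mc E$, Terminal $B$ recovers $\bs U$ from $\bs Y$, the label, $\Omega_1$ and the type of $\bs X$.
\item[(b)] $\PP[\mc E,J=j,\bs U=\bs u]\le2^{-m(H_1-b_j+\mu)}$ for all $j$ and $\bs u$.
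\end{enumerate}
\end{lemma}
\begin{proof}
Choose $0<\eta\le\mu$ so small that moving a distribution on $\mc S\times\mc X\times\mc Y\times\mc U$ by $2\eta$ changes $I(U;X)$ and $I(U;Y)$ by at most $\mu$. Require also that $2\eta|\imath_{V_j}|\le\mu$ for all $j$, wherever $\imath_{V_j}$ is finite.

Call $(\bs s,\bs x,\bs y)$ typical if all $P_{s_i}(x_i,y_i)$ are positive and its type is within $\eta$ of $q(s)P_s(x,y)$, where $q$ is the type of $\bs s$. By the Azuma--Hoeffding inequality, $(\bs S,\bs X,\bs Y)$ is typical with probability $1-o(1)$.

\emph{A random code.} For each type $p$, let $j=j(p)$ and $V=V_j$. Let $Q$ be the output distribution and $I$ the mutual information of $V$ with input $p$. Draw $\lceil2^{m(I+\mu)}\rceil$ codewords independently from $Q^m$. Give them independent uniform labels from a set of size $\lceil2^{m(R-b_j-\mu)}\rceil$.

The encoder uses rejection sampling. For $\bs x$ of type $p$, let
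\[
\mc R(\bs x)=\{\bs u:0<V^m(\bs u|\bs x)\le2^{m(I+\mu/2)}Q^m(\bs u)\}.
\]
Independently mark each codeword $\bs u\in\mc R(\bs x)$ for $\bs x$ with probability $V^m(\bs u|\bs x)/(2^{m(I+\mu/2)}Q^m(\bs u))$. The marks are part of the code. The encoder selects the first codeword marked for $\bs x$. The decoder looks for the unique codeword with the given label whose empirical mutual information with $\bs y$ is at least
\[
\tau=I-R+b_j+3\mu.
\]
Default values are used when either search fails.

\emph{Analysis for a fixed typical triple.} Under $V^m(\cdot|\bs x)$, the logarithm of $V^m(\cdot|\bs x)/Q^m$ has mean $mI$ and variance $O(m)$, uniformly in $p$. So $V^m(\mc R(\bs x)|\bs x)\ge1/2$ for large $m$. The probability that no codeword is marked is then at most $\exp(-2^{m\mu/2-1})$. The first marked codeword has the distribution $V^m(\cdot|\bs x)$ conditioned on $\mc R(\bs x)$, which is at most $2V^m(\cdot|\bs x)$. By Hoeffding's inequality, except with exponentially small probability,
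\begin{equation}\label{jointtype}
\text{the type of }(\bs s,\bs x,\bs y,\bs u)\text{ is within }2\eta\text{ of }q(s)P_s(x,y)V(u|x).
\end{equation}
Since $\|p_q-p\|\le\mu$, we may use \eqref{margins}. Under \eqref{jointtype}, the empirical mutual information of $\bs u$ and $\bs y$ is therefore at least
\[
I_q(U;X)-I_q(U;X|Y)-\mu\ge(I-\mu)-(R-b_j-5\mu)-\mu=\tau.
\]
By the method of types, a sequence drawn from $Q^m$ reaches this threshold with probability at most $(m+1)^{|\mc U||\mc Y|}2^{-m\tau}$. The labels are independent of the codewords and marks. So the probability that another codeword with the same label reaches it is at most $2(m+1)^{|\mc U||\mc Y|}2^{-m\mu}$.

Say that the code succeeds on the triple if a marked codeword is selected, satisfies \eqref{jointtype} and is decoded. The probability of failure is exponentially small, uniformly over typical triples. In particular it is at most $1/(2N)$ for large $n$.

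\emph{Derandomization.} Draw an independent code for each of the $N$ seeds. At least $D$ of them fail on a given typical triple with probability at most $\binom ND(2N)^{-D}\le2^{-D}$. Take $D=\lceil m\log(|\mc S||\mc X||\mc Y|)\rceil+1$. By the union bound, we can fix the codes so that fewer than $D$ fail on each typical triple.

The terminals use the code indexed by $\Omega_1$. Let $\mc E$ be the event that $(\bs S,\bs X,\bs Y)$ is typical and this code succeeds on it. By \eqref{seed}, $\PP[\mc E]=1-o(1)$, and (a) holds. On $\{\mc E,J=j,\bs U=\bs u\}$, \eqref{jointtype} and \eqref{margins} give
\[
\frac1m\sum_{i=1}^m\imath_{V_j}(S_i,X_i,u_i)\ge I_q(U;X|S)-\mu\ge H_1-b_j+\mu.
\]
Lemma \ref{lem:mart}(a) now gives (b).
\end{proof}

The remaining rate $b_J$ carries a hash of the observation.

\begin{lemma}\label{lem:spread}
Let $|\mc B_j|=\lceil2^{mb_j}\rceil$. There is a function $\Xi\in\mc B_J$ of $(\bs X,\Omega_1,\Omega_2)$ such that $M=(J,\bs U,\Xi)$ is spread.
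\end{lemma}
\begin{proof}
Let $\mc G$ be a set of at most $2^{mH_1}$ triples $(j,\bs u,v)$ with $v\in\mc B_j$. Let $\mc G_{j,\bs u}\subseteq\mc B_j$ denote its sections. Call $(j,\bs u)$ heavy if $|\mc G_{j,\bs u}|>|\mc B_j|/(2N)$. For each $j$ there are at most $2N2^{m(H_1-b_j)}$ heavy pairs. By Lemma \ref{lem:quant}(b),
\[
\PP[(J,\bs U)\text{ is heavy}]\le o(1)+O(N2^{-m\mu})=o(1).
\]

Let $\mc A$ be the set of values of $(\bs X,\Omega_1)$. Each $a\in\mc A$ determines a pair $(j,\bs u)$. Put $\mc B_a=\mc B_j$. Put $F_a=\varnothing$ if the pair is heavy, and $F_a=\mc G_{j,\bs u}$ otherwise. As $\mc G$ varies, we obtain a collection $\mc F$ with $\log|\mc F|=O(n)2^{mH_1}$. Apply Lemma \ref{lem:hash} and set $\Xi=g_{\Omega_2}(\bs X,\Omega_1)$.

Since $H_1<H_{\min}$, Lemma \ref{lem:mart}(b) shows that $(\bs X,\Omega_1)$ is exceptional with probability $o(1)$. If it is not exceptional and $(J,\bs U)$ is not heavy, then $M\in\mc G$ requires $\Omega_2$ to lie in a set of $O(n)$ seeds determined by $(\bs X,\Omega_1)$. By \eqref{seed}, this has probability $o(1)$. All these bounds are uniform in $\mc G$.
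\end{proof}

Terminal $A$ sends the type of $\bs X$, the seeds $\Omega_1$ and $\Omega_3$, the label and $\Xi$. For large $n$, the length of this message is at most
\begin{equation}\label{length}
m(R-\mu)+o(n)\le n(R-\mu/2).
\end{equation}
Since $R=C(\bs W)$, it can be transmitted with maximum error probability $o(1)$. Terminal $B$ then knows $(M,\Omega_3)$ with probability $1-o(1)$. Both terminals apply the map of Lemma \ref{lem:unif}, and \eqref{err}--\eqref{rate} hold for large $n$. This proves Theorem \ref{thm:main}.

\begin{remark}\label{rem:pipe}
The channel entered only in the last paragraph. For any $R>0$ and $0<H<\Gamma(R)$, the rate $H$ is achieved once a message of length \eqref{length} is delivered with error probability $o(1)$.
\end{remark}

\section{Proof of Theorem \ref{thm:avc}}\label{sec:avc}
\subsection{Converse Proof}
Average \eqref{err} over i.i.d.\ channel states drawn from the minimizing distribution $\rho$. This yields a memoryless channel of capacity $C_{\rm r}(\mc W)$. Theorem \ref{thm:main} gives $C_{UCR}(\bs P,\mc W)\le\Gamma(C_{\rm r}(\mc W))$.

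Now let $\nu$ symmetrize the source and let $\Theta$ symmetrize the channel. We average over the following choice of states. Draw $(X_i',S_i)$ i.i.d.\ from $\nu$, compute $T'^n=\Lambda(X'^n)$, and draw the $\sigma_i$ independently from $\Theta(\cdot|T_i')$. The distribution of $(X^n,X'^n,Y^n,Z^n)$ is
\[
\prod_{i=1}^n\Big[\sum_s\nu(x_i',s)P_s(x_i,y_i)\Big]\Big[\sum_\sigma W\big(z_i|\Lambda(x^n)_i,\sigma\big)\Theta\big(\sigma|\Lambda(x'^n)_i\big)\Big].
\]
It is symmetric in $x^n$ and $x'^n$. With $K'=\Phi(X'^n)$, we get $\PP[K'\ne L]=\PP[K\ne L]\le\alpha$, and so $\PP[K\ne K']\le2\alpha$. But $K$ and $K'$ are independent given $S^n$. By \eqref{rate}, \eqref{card} and Fano's inequality,
\[
n(H-\delta)\le H(K|S^n)=H(K|S^n,K')\le1+2\alpha cn.
\]
Hence no positive rate is achievable.

\subsection{Direct Proof}
If $C_{\rm r}(\mc W)=0$, the scheme without communication achieves $\Gamma(0)$. Assume now that $C_{\rm r}(\mc W)>0$ and that $\bs P$ and $\mc W$ are not both symmetrizable.

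We combine one source symbol and $r$ channel uses into an auxiliary AVC $\mc W^{(r)}$. Its input is a map $f:\mc X\to\mc T^r$, its state is $(s,\sigma^r)$ and its output is $(y,z^r)$. Its transition probabilities are
\[
\sum_xP_s(x,y)\prod_{i=1}^rW(z_i|f(x)_i,\sigma_i).
\]
Terminal $A$ uses this channel with input $f$ by sending $f(X)$.

\begin{lemma}\label{lem:aux}
For some $r$, the AVC $\mc W^{(r)}$ is not symmetrizable.
\end{lemma}
\begin{proof}
Suppose that every $\mc W^{(r)}$ is symmetrized by some $\Theta_r$. Restricting $\Theta_1$ to constant maps and summing over $s$ and $y$ shows that $\mc W$ is symmetrizable. We show that $\bs P$ is symmetrizable too, which is a contradiction.

By Theorem \ref{thm:AVCfacts}(a), there is a random code $(f,d)$ for $\mc W$, of block-length $r$ and with message set $\mc X$, whose error probability is at most $\epsilon_r\to0$ for every message and state sequence. Compose it with a uniformly random permutation of the messages. Then the distribution of $f(x)$ does not depend on $x$.

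Let $(f',d')$ be an independent copy of this code. Use $\mc W^{(r)}$ with input $f$ and state $(S,\sigma^r)$ drawn from $\Theta_r(\cdot|f')$. Put $\hat X=d(Z^r)$ and $X'=d'(Z^r)$. We note three facts.
\begin{enumerate}
\item Exchanging the two codes preserves their joint distribution with $(Y,Z^r)$, by the choice of $\Theta_r$. So $(\hat X,X',Y)$ and $(X',\hat X,Y)$ have the same distribution.
\item The code $(f,d)$ is independent of $(X,\sigma^r)$. So $\PP[\hat X\ne X]\le\epsilon_r$.
\item Given $(f',d',S,\sigma^r)$, the pair $(X,Y)$ has distribution $P_S$, and $f(X)$ is independent of it. So $X'$ is conditionally independent of $(X,Y)$ as well. If $\nu_r$ is the distribution of $(X',S)$, then
\[
\PP[X=x,X'=x',Y=y]=\sum_s\nu_r(x',s)P_s(x,y).
\]
\end{enumerate}
By the first two facts, the last expression changes by at most $2\epsilon_r$ when $x$ and $x'$ are exchanged. Any limit point of $(\nu_r)$ satisfies Definition \ref{def:sym}.
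\end{proof}

We finish with Ahlswede's elimination technique \cite{A78}. Fix $r$ as in Lemma \ref{lem:aux}, and let $0<H<\Gamma(C_{\rm r}(\mc W))$. In particular $\theta<1$. Put $\ell=\lceil\sqrt n\,\rceil$ and $n'=n-r\ell$.

First, Terminal $A$ computes an index $\kappa\in\{1,\dots,n'^2\}$ from the first $\ell$ source symbols. By Lemma \ref{lem:color}, with $d=\theta^{-\ell}$, $\lambda=|\mc S|^\ell$, $\epsilon=1/n$ and $\eta=0$, this index can be made within $o(1)$ of uniform for every state sequence.

Second, it sends $\kappa$ by $\ell$ uses of $\mc W^{(r)}$. This takes the next $\ell$ source symbols and $r\ell$ channel uses. Theorem \ref{thm:AVCfacts}(b) provides a code with exponentially many messages in $\ell$ and average error probability $o(1)$. Sample $n'^2$ of its messages independently and uniformly. With high probability they are distinct. There are only $2^{O(\ell)}$ state sequences, so by Hoeffding's inequality their average error probability is also $o(1)$ for all state sequences, with high probability. Fix such a sample. Since $\kappa$ is nearly uniform and independent of the later source symbols, it is decoded with error probability $o(1)$.

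Third, apply Remark \ref{rem:pipe}, with $R=C_{\rm r}(\mc W)$, to the remaining $n-2\ell$ source symbols. Send the resulting message over the remaining $n'$ channel uses with the $\kappa$-th code of Theorem \ref{thm:AVCfacts}(a), taken at rate $R-\mu/4$. For fixed states, $\kappa$ is nearly uniform and independent of this message. So the message is delivered with error probability $o(1)$, uniformly in $(s^n,\sigma^n)$, and $H$ is achievable. This proves Theorem \ref{thm:avc}.

\section{Conclusion}\label{sec:end}
We found the one-way UCR capacity of a finite arbitrarily varying source over an arbitrary finite-alphabet channel. It is governed by pairs of state distributions with the same marginal at the sender. Under normalized-entropy uniformity, the jammer gains nothing from seeing past source outputs. If an oblivious jammer also controls an AVC, the same formula holds at the random code capacity, unless source and channel are both symmetrizable, in which case the capacity is zero. We have not treated state constraints, two-way communication, or a channel jammer that observes the source.

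\end{document}
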